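\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\X}{{\mathbf X}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{{\rm op}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}

\title{\bf Joint independence of the pairwise trace tests among many random vectors of arbitrary dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the trace test of independence is applied to every pair among $m$ independent normal vectors, using one sample with $n$ degrees of freedom. We ask when these tests are themselves jointly independent. Given the sample eigenvalues of the individual vectors, the total variation distance from independence tends to zero if and only if $m^3/n^2\to0$. This holds uniformly over all dimensions and all covariance matrices, and we find the limiting distance in the critical range. Without conditioning, the dimensions matter. The condition $m^3/n^2\to0$ remains sufficient when one vector of each tested pair has a large effective dimension. However, when scalars are tested against non-spherical bivariate vectors, the distance already tends to one if $m^3/n\to\infty$.
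\end{abstract}

\noindent{\it Keywords:} Gene network; Independence test; Orthogonal group; Phase transition; RV coefficient.

\section{Introduction}

A gene co-expression network can be built by testing all pairs of genes for independence on a common sample. With RNA-sequencing data each gene is a random vector, and the dimensions differ widely. For instance, \citet{LCY15} carry out 703 tests on 38 genes of dimensions between 1 and 31, using 50 observations. It is tempting to judge such a network, or its list of $p$-values, against what independent tests would produce. Since the tests share their data, one needs to know for how many genes this is legitimate.

Generally, let $\X_1,\ldots,\X_m$ be independent normal vectors, where $\X_a$ has dimension $p_a\ge1$ and covariance matrix $\Sigma_a\ne0$. Let $S_{ab}$ be the blocks of the sample covariance matrix of a sample of size $N=n+1$. Put
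\[
d=\frac{(n-1)(n+2)}2,\qquad
\hat\gamma_{ab}=\frac{n^2}{2d}\Big[\tr(S_{ab}S_{ba})-\frac1n\tr(S_{aa})\tr(S_{bb})\Big].
\]
The trace statistic of the pair $(a,b)$, a bias-corrected RV coefficient, is
\begin{equation}\label{T}
T_{ab}=\sqrt d\;\frac{\hat\gamma_{ab}}{\sqrt{\hat\gamma_{aa}\hat\gamma_{bb}}}.
\end{equation}
Its asymptotic normality was proved by \citet{SR12} when both dimensions grow, and by \citet{LCY15} when only one does. Its first four moments under random rotations follow from \citet{Bav22}. These results concern a single pair.

On the joint law of a growing array of pairwise quantities, the closest literature includes
\begin{enumerate}
\item the approximation in total variation of an $m\times m$ Wishart matrix by a Gaussian matrix when $m^3/n\to0$ \citep{JL15,BDER16}, with the critical range treated in \citet{RR19} and \citet{MW26};
\item the observation of \citet{BB23} that, for random graphs with latent points in $\{\pm1\}^n$, an even connection function lowers the sufficient dimension $n$ from $m^3$ to $m^{3/2}$, up to logarithms; and
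\item sharp thresholds for random graphs whose edge probabilities are functions of inner products on a sphere \citep{MWX26,HL26}, including the critical profile of \citet{LL26} for a quadratic function.
\end{enumerate}
The first approach, applied to the whole sample covariance matrix, needs $(\sum_ap_a)^3/n\to0$, which excludes a dimension comparable to the sample size. In the other two, one bit is observed per pair and each latent point is a single vector. The statistics \eqref{T} are real numbers observed without noise. Their latent points are $n\times n$ matrices with arbitrary and random spectra, and in general no usable formula for their densities is available.

Our objective is to find when the array $(T_{ab})$ is close in total variation to an independent array, with no assumption on the $p_a$ or the $\Sigma_a$. We are not aware of earlier work on this question for vectors. The proof adds one vector at a time, as in \citet{BBN20} and \citet{LR23}, and uses harmonic analysis on $SO(n)$ in the manner of \citet{EKLM}. Its main new step is Lemma \ref{weights}, which shows that the exact value of $T_{ab}$ carries only a bounded amount of low-degree information about the eigenvectors, whatever the spectra.

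The results are stated in Section 2 and commented on in Section 3. All proofs are in Section 4.

\section{Joint law of the pairwise tests}

\subsection{Conditional tests and their threshold}

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\op$ for the operator norm and a prime for transposition. We have $nS_{ab}=Z_aZ_b'$, where the $p_a\times n$ matrices $Z_a$ are independent with i.i.d.\ $N(0,\Sigma_a)$ columns. Let
\[
W_a=Z_a'Z_a,\qquad W_a^\circ=W_a-\frac{\tr W_a}{n}I_n,\qquad A_a=W_a^\circ/\|W_a^\circ\| .
\]
Then $T_{ab}=\sqrt d\,\tr(A_aA_b)$. Let $D_a$ be the diagonal matrix of the eigenvalues of $A_a$ in decreasing order, and let $\cD=(D_1,\ldots,D_m)$. Notice that $D_a$ is computed from the eigenvalues of $S_{aa}$. By orthogonal invariance we may write $A_a=g_aD_ag_a'$, where the $g_a$ are independent, Haar distributed on $SO(n)$, and independent of $\cD$. Thus
\begin{equation}\label{rep}
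T_{ab}=\tau_{D_a,D_b}(g_a'g_b),\qquad\text{where}\quad \tau_{A,B}(x)=\sqrt d\,\tr(AxBx').
\end{equation}
The law of $T_{ab}$ given $\cD$ is continuous and free of unknown parameters. Its upper tail at the observed value is an exact $p$-value $P_{ab}$, that of a rotation test in the sense of \citet{Lan05}.

Let $\delta(\cD)$ be the total variation distance between the conditional law of $(T_{ab})_{a<b}$ given $\cD$ and the product of its marginals. Equivalently, it is the conditional distance between $(P_{ab})_{a<b}$ and an i.i.d.\ uniform array.

\begin{theorem}\label{th1}
There are absolute constants $C$ and $n_0$ such that, for $n\ge n_0$, $m\ge3$ and every value of $\cD$,
\begin{equation}\label{main}
1-C\Big(\frac{n^2}{m^3}+\frac1{m^2}\Big)\le\delta(\cD)\le C\,\frac{m^{3/2}}{n}.
\end{equation}
\end{theorem}

Hence, under mutual independence, any procedure based on the $P_{ab}$ has the error probability that it would have for independent $p$-values, up to $Cm^{3/2}/n$. The dimensions may be fixed, or far larger than $n$, in any combination.

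\subsection{The critical range}

For $x\in SO(n)$ let $U(x)$ be the matrix with entries $x_{ij}^2-1/n$. With $x$ Haar distributed and $\cD$ fixed, put $M_{ab}(t)=\E[U(x)\mid\tau_{D_a,D_b}(x)=t]$ and
\[
\sigma^2=d^2\sum_{a<b<c}\E_0\,\tr^2\{M_{ab}(T_{ab})M_{bc}(T_{bc})M_{ca}(T_{ca})\},
\]
where $\E_0$ refers to the product of the conditional marginals.

\begin{theorem}\label{th2}
Let $n\to\infty$ and $m\geq3$.

{\rm (a)} Uniformly in $m$ and $\cD$,
\[
\delta(\cD)=2\Phi(\sigma/2)-1+o(1)\qquad\text{and}\qquad \frac1d\binom m3\le\sigma^2\le\frac Cd\binom m3 .
\]
In particular, $\delta(\cD)\to0$ if and only if $m^3/n^2\to0$.

{\rm (b)} Suppose that $\min(\|D_a\|_\op,\|D_b\|_\op)\to0$ uniformly over the pairs with $p_ap_b>1$. Then $\sigma^2\sim\binom m3/d$, so that $m^3/n^2\to\kappa$ implies $\delta(\cD)\to2\Phi(\sqrt{\kappa/12})-1$.
\end{theorem}

Define the effective dimension $r(\Sigma)=\tr(\Sigma^2)/\|\Sigma\|_\op^2$. By Lemma \ref{spectra} below, the hypothesis of (b) holds in probability if $m\le n$ and $r(\Sigma_a)\to\infty$ uniformly over the non-scalar vectors, with at most one exception.

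\subsection{Unconditional tests where only one dimension is large}

In practice $T_{ab}$ is compared with a normal quantile, without conditioning. The random spectra are then a second source of dependence. For a set $\cP$ of pairs, let $\bar\delta(\cP)$ be the total variation distance between the unconditional law of $(T_{ab})_{\{a,b\}\in\cP}$ and the product of its marginals.

\begin{theorem}\label{th3}
{\rm (a)} There are absolute constants $r_0$, $C$ and $n_0$ such that the following holds for $n\ge n_0$ and $m\ge3$. If $\max\{r(\Sigma_a),r(\Sigma_b)\}\ge r_0$ for every pair in $\cP$, then
\[
\bar\delta(\cP)\le Cm^{3/2}/n .
\]
If $\cP$ consists of all pairs, then $\bar\delta(\cP)$ obeys the lower bound in \eqref{main} for all covariance matrices.

{\rm (b)} Fix $p\in\{2,3\}$ and a positive definite $p\times p$ matrix $\Sigma$ that is not a multiple of $I_p$. Let half of the vectors be scalars and let the others have covariance matrix $\Sigma$. If $\cP$ contains all mixed pairs, $n\to\infty$ and $m^3/n^{p/2}\to\infty$, then $\bar\delta(\cP)\to1$.
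\end{theorem}

Since $r(\Sigma)\ge\tr(\Sigma^2)/\sqrt{\tr(\Sigma^4)}$, the assumptions of \citet{LCY15} force the effective dimension of one of their two vectors to infinity. Part (a) therefore covers their setting, and it asks nothing of the other vector. Part (b) shows that such a condition cannot be omitted. With dimensions one and two, independence fails once $m\gg n^{1/3}$, whereas the exact $p$-values stay asymptotically independent for all $m\ll n^{2/3}$.

\section{Concluding remarks}

With $n$ degrees of freedom, the pairwise rotation tests among $o(n^{2/3})$ independent vectors can be treated as independent, and this order cannot be improved. The dependence first appears in triangles. The statistic
\[
\Delta=\sum_{a<b<c}T_{ab}T_{bc}T_{ca}
\]
has mean exactly $\binom m3/\sqrt d$, while for independent tests it would have mean zero and variance $\binom m3$. For the design of \citet{LCY15}, with $m=38$ and $n=49$, the shift is about $2.6$ such standard deviations. Triangles of large statistics are thus in excess at this size even if no genes interact.

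Theorems \ref{th1} and \ref{th2} use normality only through \eqref{rep}. We have not made the constants explicit, and in the setting of Theorem \ref{th3}(b) we do not prove that the stated range is the exact one.

\section{Proofs}

\subsection{Notation and tools}

Throughout, $n$ is large, $\ell=\lfloor n/2\rfloor$, $x$ is Haar distributed on $G=SO(n)$, and $\|\cdot\|_q$ is the $L^q$ norm. Constants do not depend on $n$, $m$ or the spectra.

An irreducible unitary representation of $G$ with highest weight $(\lambda_1,\ldots,\lambda_\ell)$ is said to have \emph{degree} $k=\sum|\lambda_i|$. It is realized on traceless tensors in $(\mathbb C^n)^{\otimes k}$ \citep[\S19.5]{FH91}, so its weights $\mu$ satisfy $\sum|\mu_i|\le k$. Let $\cH_k$ be the span of the matrix coefficients of degree $k$, and let $\Pi_k$ be the orthogonal projection onto it. Then $L^2(G)=\bigoplus_k\cH_k$, and each $\cH_k$ is invariant under translations and inversion. We use the hypercontractive inequality \citep[Theorem 2.4]{EKLM}
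\begin{equation}\label{hyper}
\|h\|_q\le C_{k,q}\|h\|_2,\qquad h\in\cH_k .
\end{equation}

Conjugation on traceless symmetric matrices is irreducible, of degree 2 and dimension $d$. For such matrices, Schur's relations give
\begin{equation}\label{schur}
\E\,\tau_{A,B}=0,\qquad \E(\tau_{A,B}\,\tau_{\tilde A,\tilde B})=\tr(A\tilde A)\tr(B\tilde B).
\end{equation}
If $A$ and $B$ are diagonal, with diagonals $\mathbf a$ and $\mathbf b$, then $\tau_{A,B}=\sqrt d\,\mathbf a'U\mathbf b$. The rows and columns of $U$ sum to zero. Hence the entries of $\sqrt d\,U$, in an orthonormal basis of $\mathbf 1^\perp$, are orthonormal elements of $\cH_2$.

Call a map on $G$ \emph{even} if it is unchanged by left and right multiplication by the diagonal sign matrices in $G$. These matrices have no common fixed vector in $\mathbb C^n$ or $\wedge^2\mathbb C^n$, and the symmetric matrices that they all fix are diagonal. So a real even function $\phi$ has $\Pi_1\phi=0$ and $\Pi_2\phi=d\tr\{U'\,\E(\phi U)\}$. For two such functions, \eqref{schur} yields
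\begin{equation}\label{conv}
\int\Pi_2\phi(g'g_1)\,\Pi_2\tilde\phi(g'g_2)\,dg=d\,\tr\{\E(\phi U)\,U(g_1'g_2)\,\E(\tilde\phi U)'\}.
\end{equation}

Let $A={\rm diag}(a_1\ge\cdots\ge a_n)$ and $B$ be traceless diagonal matrices, and let $\tau=\tau_{A,B}$. For $i\le\ell$ put $i^*=n+1-i$, $\omega_i=a_i-a_{i^*}$ and $\xi_i(x)=\sqrt d\,(xBx')_{ii^*}$. Comparing each $a_j$ with their median shows that $\sum\omega_i^2\ge\|A\|^2$. Let $t_\theta$ be the element of the maximal torus that rotates each plane $(i,i^*)$ by the angle $\theta_i$. Let $\partial_i$ be the corresponding derivative for the action $x\mapsto t_\theta x$. A $2\times2$ calculation gives
\begin{equation}\label{torus}
\tau(t_\theta x)=\alpha_0(x)+\sum_{i=1}^{\ell}\alpha_i(x)\cos(2\theta_i+\varphi_i(x)),\qquad
\alpha_i\ge\omega_i|\xi_i|,\qquad|\partial_i\tau|=2\omega_i|\xi_i| .
\end{equation}

\subsection{Lemmas}

The first lemma is a variant of estimates in \citet{EKLM}, from which we take the idea of coupling with a Gaussian matrix. Let $\varepsilon_k(q)$ be the supremum of $\|h\|_q$ over all $h(x)=\langle\pi(x)v,w\rangle$, with $\pi$ irreducible of degree $k$ and $v,w$ unit vectors.

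\begin{lemma}\label{coef}
For $k\ge1$ and $q\ge2$ we have $\varepsilon_k(q)\le(Ckq/n)^{k/2}$. Moreover, there is an absolute constant $k_0$ such that $\sum_{k>k_0}k\,\varepsilon_k(n^{3/4})\le n^{-24}$.
\end{lemma}

\begin{proof}
Take $v$ and $w$ to be traceless tensors. Let $Z=OR$ be the polar decomposition of an $n\times n$ standard Gaussian matrix, so that $O$ is Haar distributed on $O(n)$ and independent of $R$. By invariance,
\[
\E\log R=\Big(\frac1{2n}\sum_{j=1}^n\E\log\chi^2_j\Big)I_n\succeq\tfrac12\log(cn)\,I_n .
\]
By Jensen's inequality, $V=\E R^{\otimes k}$ satisfies $\langle Vy,y\rangle\ge\exp\E\langle\log(R^{\otimes k})y,y\rangle\ge(cn)^{k/2}$ for unit $y$. The polynomial $F(Z)=\langle Z^{\otimes k}V^{-1}v,w\rangle$ has $\E(F\mid O)=\langle O^{\otimes k}v,w\rangle$. In Wick's formula for $\E|F|^2$, any pairing within one copy of $F$ contracts $w$ and so vanishes. Each of the remaining $k!$ terms is at most $(cn)^{-k}$. Gaussian hypercontractivity gives $\|F\|_q\le(q-1)^{k/2}\sqrt{k!}\,(cn)^{-k/2}$. Restricting from $O(n)$ to $G$ costs a factor $2^{1/q}$, which proves the first claim.

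Now let $q=n^{3/4}$. Since $|h|\le1$, we have $\|h\|_q\le\|h\|_s^{s/q}$ for $s\le q$. For $k\le n^{1/5}$ the first claim gives $\varepsilon_k(q)\le n^{-k/50}$. For $n^{1/5}<k\le n^{4/5}$ take $s=n^{9/10}/k$. Then $\|h\|_s\le e^{-k}$, so $\varepsilon_k(q)\le\exp(-n^{3/20})$. For $k>n^{4/5}$ we use Weyl's dimension formula, in which we may assume $\lambda_\ell\ge0$. Keeping only the roots $e_i+e_j$,
\[
\dim\pi\ge\prod_{i<j}\Big(1+\frac{\lambda_i+\lambda_j}{n}\Big)\ge(1+k/n)^{\ell-1}.
\]
The last step holds because the logarithm of the product is concave on the simplex $\{\lambda\ge0:\sum\lambda_i=k\}$. Taking $s=2$ gives $\|h\|_q\le(\dim\pi)^{-1/q}\le(1+k/n)^{-n^{1/4}/3}$. Summing over the three ranges completes the proof.
\end{proof}

\begin{lemma}\label{ball}
Let $B$ be a traceless symmetric $n\times n$ matrix with $\|B\|=1$, and let $(u,v)$ be a uniformly distributed orthonormal pair. Then $\E|n\,u'Bv|^{-1/2}\le C$.
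\end{lemma}

\begin{proof}
Take $B={\rm diag}(b_i)$. Then $u'Bv=\eta\{\sum_{i<j}(b_i-b_j)^2u_i^2u_j^2\}^{1/2}$, where $\eta$ is independent of $u$ and is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Since $\sum_{i<j}(b_i-b_j)^2=n$, Jensen's inequality gives
\[
\E|u'Bv|^{-1/2}\le \E|\eta|^{-1/2}\cdot n^{-1/4}\,\E|u_1u_2|^{-1/2}\le Cn^{1/2}.\qedhere
\]
\end{proof}

Suppose that $\|A\|=\|B\|=1$ in \eqref{torus}, and put $\cA=\{|\partial_1\tau|\ge n^{-20}\}$. The indicator of $\cA$ is even. Lemma \ref{ball}, Jensen's inequality and $\omega_1\ge n^{-1/2}$ give
\begin{equation}\label{amp}
\E\Big(\sum_{i\ge1}\alpha_i^2\Big)^{-1/4}\le C,\qquad P(\cA^c)\le n^{-9}.
\end{equation}
In particular $\tau$ has a density, which we denote by $f_{A,B}$.

For a map $Y$ on $G$ and an orthonormal basis $(\psi_j)$ of $\cH_k$, define
\[
N_k(Y)=\Big(\sum_j|\E(\psi_j\mid Y)|^2\Big)^{1/2},\qquad w_k(Y)=\E N_k(Y)^2 .
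\]
By Parseval's identity, $w_k(Y)=\sum_i\|\Pi_k\phi_i\|_2^2$ for any orthonormal basis $(\phi_i)$ of the functions of $Y$.

\begin{lemma}\label{weights}
Let $\|A\|=\|B\|=1$ and $k\ge1$, and let $\zeta$ be a function on $G$ with at most $J$ values.

{\rm (i)} If $Y$ is any function of $(\tau,\zeta)$, then $\E N_k(Y)^4\le C_{k,J}$.

{\rm (ii)} Let $Y=(\tau,\zeta)$ on $\cA$, and let $Y$ equal a fixed symbol $*$ on $\cA^c$. Then $w_k(Y)\le CJkn^{21}$.
\end{lemma}

\begin{proof}
(i) By Jensen's inequality we may take $Y=(\tau,\zeta)$. Let the $\theta_i$ be i.i.d.\ with the Poisson density $(2\pi)^{-1}\sum_{j\in\mathbb Z}2^{-|j|}e^{{\rm i}j\theta}$, which is at most $3/(2\pi)$. Let $z$ be Haar distributed and independent of $\theta$, and put $x=t_\theta z$. Then $x$ is also Haar distributed and independent of $\theta$. The operator $Qh(x)=\E_\theta\, h(t_\theta'x)$ is self-adjoint on $\cH_k$, with eigenvalues $2^{-\sum|\mu_i|}\ge2^{-k}$. For $h\in\cH_k$ we have $h(x)=\E[(Q^{-1}h)(z)\mid x]$.

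Let $F$ be the density of $Y(x)$ and $F_z$ its density given $z$, both with respect to the product of Lebesgue and counting measure. Given $Y=y$, the density of $z$ is $R(y,z)=F_z(y)/F(y)$. By H\"older's inequality and \eqref{hyper},
\[
|\E(h\mid Y=y)|\le\|Q^{-1}h\|_{16}\,\|R(y,\cdot)\|_{16/15}\le C_k\|h\|_2\,\{\E(R^{1/15}\mid Y=y)\}^{15/16}.
\]
The supremum of the left side over unit $h$ is $N_k$. Hence, by the inequalities of Jensen and Cauchy--Schwarz,
\[
\E N_k(Y)^4\le C_k\,\E R(Y,z)^{1/4}\le C_k\Big(\E\int F_z^{3/2}\Big)^{1/2}\Big(\int F^{1/2}\Big)^{1/2}.
\]
Because $\E\tau^2=1$, we have $\int F^{1/2}\le\sqrt J\int f_{A,B}^{1/2}\le\sqrt{2\pi J}$. Also $\int F_z^{3/2}\le\int f_z^{3/2}$, where $f_z$ is the density of $\tau(t_\theta z)$ given $z$.

We now use the R\'enyi entropy power inequality of \citet{BC15}. With $\mathcal N(X)=(\int f^{3/2})^{-4}$ for a variable $X$ of density $f$, it gives $\mathcal N(\sum X_i)\ge e^{-1}\sum\mathcal N(X_i)$ for independent summands. In \eqref{torus}, a summand with $\alpha_i>0$ has density at most $3/(\pi\sqrt{\alpha_i^2-t^2})$, so its entropy power is at least $c\alpha_i^2$. Therefore $\int f_z^{3/2}\le C(\sum_{i\ge1}\alpha_i(z)^2)^{-1/4}$, and \eqref{amp} proves (i).

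(ii) Partition $[-\sqrt d,\sqrt d]$ into intervals $I$, and let $\phi$ be the indicator of a cell $\cA\cap\{\tau\in I,\zeta=l\}$. Let $\phi_j$ be its component of frequency $j$ under the rotations of the plane $(1,n)$. Then $|\phi_j|\le\phi_0$, and $\cH_k$ contains only frequencies $|j|\le k$. On an orbit that meets $\cA$, the function $\tau$ takes each value at most four times, so $\phi_0\le n^{20}|I|$. Thus
\[
\|\Pi_k\phi\|_2^2\le(2k+1)\|\phi_0\|_2^2\le(2k+1)\,n^{20}|I|\,\|\phi\|_2^2 .
\]
Summing over the cells, the discretized $Y$ has $w_k\le1+(2k+1)n^{20}\cdot2\sqrt d\,J$. Refining the partition proves (ii) by martingale convergence.
\end{proof}

Call $Y$ \emph{regular} if it is even and $w_k(Y)\le\min(c_k,kn^{22})$ for all $k\ge1$, with constants $c_k$ that do not depend on $n$. Regularity is preserved by coarsening and by the substitution $x\mapsto x'$. For fixed $J$ and even $\zeta$, the map in Lemma \ref{weights}(ii) is regular, since part (i) applies with $(\zeta,1_\cA)$ in place of $\zeta$.

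\begin{lemma}\label{row}
Let $Y_1,\ldots,Y_s$ be regular, with $s\le n^{3/4}$, and let $\nu$ be the product of their laws. Put $M_b(y)=\E(U\mid Y_b=y)$. Let $g,g_1,\ldots,g_s$ be independent and Haar distributed. Given $g_1,\ldots,g_s$, the vector $(Y_b(g'g_b))_{b\le s}$ has a $\nu$-density
\[
\Lambda(y)=1+d\sum_{a<b}\tr\{M_a(y_a)\,U(g_a'g_b)\,M_b(y_b)'\}+\Lambda^*(y),
\]
where $\E\int(\Lambda-1)^2d\nu\le Cs^2/n^2$ and $\E\int(\Lambda^*)^2d\nu\le Cs^3/n^3$. Here $C$ depends only on $(c_k)$.
\end{lemma}

\begin{proof}
It suffices to treat maps with finitely many values, because along refining partitions the densities then form an $L^2$-bounded martingale. Let $(\phi_{bj})_j$ be a real orthonormal basis of the centered functions of $Y_b$. For $I\subset\{1,\ldots,s\}$, the coefficient of $\prod_{b\in I}\phi_{bj_b}$ in $\Lambda$ is $\int\prod_{b\in I}\phi_{bj_b}(g'g_b)\,dg$. It vanishes if $|I|=1$. Let $\Lambda_I$ be the sum of the terms belonging to $I$. Squaring, and averaging over the $g_b$, gives
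\begin{equation}\label{LI}
\E\int\Lambda_I^2\,d\nu=\int\prod_{b\in I}K_b(g)\,dg,\qquad K_b(g)=\sum_j\int\phi_{bj}(x)\phi_{bj}(gx)\,dx .
\end{equation}
Split each $\phi_{bj}$ into orthogonal pieces lying in irreducible subspaces for left translation. Degrees 0 and 1 do not occur. By Lemma \ref{coef}, for $2\le q\le n^{3/4}$,
\begin{equation}\label{K}
\|K_b\|_q\le\sum_{k\ge2}w_k(Y_b)\,\varepsilon_k(q)\le\sum_{k=2}^{k_0}c_k\Big(\frac{Ckq}n\Big)^{k/2}+n^{-2}\le\frac{Cq}{n}.
\end{equation}
By H\"older's inequality, the sets of size $q$ contribute at most $\binom sq(Cq/n)^q\le(Ces/n)^q$ to $\E\int\Lambda^2d\nu$. This proves the first bound, and the sets of size at least three contribute $O(s^3/n^3)$.

For $|I|=2$, components of different degrees do not interact in the coefficient. By \eqref{conv}, degree 2 gives the displayed trace. The remainder satisfies \eqref{LI} with only the degrees $k\ge3$ kept in $K_b$. As in \eqref{K}, that part of $K_b$ has $L^2$ norm $O(n^{-3/2})$. These remainders therefore contribute $O(s^2/n^3)$.
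\end{proof}

The last two lemmas deal with a large effective dimension. We use the metric $\rho(f,\tilde f)=\|f^{1/4}-\tilde f^{1/4}\|_{L^4(\mathbb R)}$, whose fourth power is convex in each argument. Put $\epsilon_0=1/50$.

\begin{lemma}\label{large}
Let all matrices in this statement be traceless and diagonal, with decreasing entries and norm one.

{\rm (i)} If $\|A_0\|_\op\le\epsilon_0$, then $\rho(f_{A_0,B_0},f_{A_1,B_1})\le C(\|A_1-A_0\|+\|B_1-B_0\|+n^{-1/2})$.

{\rm (ii)} If $\|A\|_\op\to0$ and $\tau=\tau_{A,B}$, then $\|\E(\psi\mid\tau)-\E(\psi\tau)\,\tau\|_2=o(\|\psi\|_2)$, uniformly over $B$ and over the real linear combinations $\psi$ of the entries of $U$.
\end{lemma}

\begin{proof}
\emph{Integration by parts.} In this step we allow $3/4\le\|A\|^2,\|B\|^2\le1$ and $\|A\|_\op\le2\epsilon_0$. With $x_i$ denoting the rows of $x$, let
\[
\cE(B)=\{x:\ |Bx_i|^2+|Bx_{i^*}|^2\le1/512\ \text{ for all }i\le\ell\}.
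\]
This set is invariant under the torus. Jensen's inequality gives $\E|Bx_i|^6\le15/n^3$, so $P(\cE(B)^c)\le Cn^{-2}$. Put $\Gamma=\sum(\partial_i\tau)^2=4\sum\omega_i^2\xi_i^2$. We claim that
\begin{equation}\label{Gamma}
\E[\Gamma^{-8};\cE(B)]\le C .
\end{equation}
Since $\omega_i^2\le1/128$ and $\sum\omega_i^2\ge3/4$, there are 32 disjoint sets of indices, each with $\sum\omega_i^2\ge1/64$. Let $\Gamma_j$ be the corresponding partial sums of $\Gamma$. Then $\Gamma^{-8}\le\prod_j\Gamma_j^{-1/4}$. By Jensen's inequality within each set, it is enough to bound $\E[\prod_{j=1}^{32}|\xi_{i_j}|^{-1/2};\cE(B)]$ for distinct indices $i_j$.

Reveal the pairs of rows $(x_{i_j},x_{i_j^*})$ one at a time. Let $\Pi$ be the projection onto the rows revealed before step $j$, and let $B^{(j)}$ be the traceless part of the compression of $B$ to their orthogonal complement. On $\cE(B)$ we have $\|B\Pi\|^2\le1/16$ and $|\tr B\Pi|\le2$. Hence $\|B^{(j)}\|^2\ge3/4-1/8-4/(n-64)\ge1/4$. The event $\{\|B^{(j)}\|\ge1/2\}$ depends only on the earlier rows. On it, Lemma \ref{ball} bounds the conditional mean of $|\xi_{i_j}|^{-1/2}$ by $C$. Iterating proves \eqref{Gamma}.

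For real $S\in\cH_2$ put $H=-\sum_i\partial_i(S\,\partial_i\tau/\Gamma)$. The mixed derivatives of $\tau$ vanish by \eqref{torus}, so
\[
|H|\le\Gamma^{-1/2}\Big\{\sum_i(\partial_iS)^2\Big\}^{1/2}+\Gamma^{-1}|S|\Big[\Big|\sum_i\partial_i^2\tau\Big|+2\Big\{\sum_i(\partial_i^2\tau)^2\Big\}^{1/2}\Big].
\]
The weights in $\cH_2$ satisfy $\sum|\mu_i|\le2$. Thus $\sum\|\partial_iS\|_2^2\le4\|S\|_2^2$, $\|\sum\partial_i^2\tau\|_2\le4$ and $\sum\|\partial_i^2\tau\|_2^2\le16$. By \eqref{hyper} and Minkowski's inequality, the corresponding bounds hold in $L^{16}$ up to constants. Consequently, for every torus-invariant $\cE\subset\cE(B)$ and every $C^1$ function $\varphi$ with derivative $\dot\varphi$,
\begin{equation}\label{ibp}
\E[\dot\varphi(\tau)S;\cE]=\E[\varphi(\tau)H;\cE],\qquad\|H1_\cE\|_4\le C\|S\|_2 .
\end{equation}
For the identity, integrate by parts on each torus orbit with $\Gamma+\eta$ in place of $\Gamma$, and let $\eta\downarrow0$ by dominated convergence.

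\emph{Proof of (i).} We may assume $\beta:=\|A_1-A_0\|+\|B_1-B_0\|\le\epsilon_0$. Let $A_s,B_s$ be the linear interpolations and let $\tau_s=\tau_{A_s,B_s}$. By convexity, $\cE=\cE(B_0)\cap\cE(B_1)$ is contained in every $\cE(B_s)$. Apply \eqref{ibp} with $S=d\tau_s/ds$, for which $\|S\|_2\le\beta$, and integrate in $s$. For every Borel set $I$, the function $y_I(s)=P(\cE,\tau_s\in I)$ is then absolutely continuous, with
\[
|\dot y_I(s)|=|\E[H_s;\cE,\tau_s\in I]|\le y_I(s)^{3/4}\,\E[H_s^4;\cE,\tau_s\in I]^{1/4}.
\]
Hence $|y_I(1)^{1/4}-y_I(0)^{1/4}|^4\le\int_0^1\E[H_s^4;\cE,\tau_s\in I]\,ds$. Sum over a partition into intervals, refine it, and use Fatou's lemma. The densities of $\tau_0$ and $\tau_1$ restricted to $\cE$ are thus at $\rho$-distance at most $C\beta$. Each is at distance at most $P(\cE^c)^{1/4}\le Cn^{-1/2}$ from the unrestricted density.

\emph{Proof of (ii).} We may assume $\|\psi\|_2=1$ and $\E(\psi\tau)=0$. Let $\mathcal L$ be the Laplacian of $G$ for the Frobenius metric, divided by $n$. Then $\mathcal L\tau=-\tau$ and $\mathcal L\psi=-\psi$. The function
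\[
\gamma=|\nabla\tau|^2/n=(d/n)\,\|AxBx'-xBx'A\|^2
\]
therefore has mean one, and $\sqrt\gamma$ is $4\sqrt n\|A\|_\op$-Lipschitz. A 1-Lipschitz function $F$ on $G$ satisfies $\|F-\E F\|_4\le C/\sqrt n$ \citep[Chapter 5]{Mec19}. Thus $\|\gamma-1\|_2\to0$.

Let $y(t)=\E(\psi e^{{\rm i}t\tau})$. We have $\mathcal Le^{{\rm i}t\tau}=-({\rm i}t\tau+t^2\gamma)e^{{\rm i}t\tau}$, so the symmetry of $\mathcal L$ gives $|t\dot y+t^2y-y|\le t^2\|\gamma-1\|_2$. In other words, the derivative of $e^{t^2/2}y(t)/t$ is bounded by $e^{t^2/2}\|\gamma-1\|_2$. Since $y(0)=\dot y(0)=0$, we get $y(t)\to0$ for each $t$.

By \eqref{ibp} with $S=\psi$, the signed measures $\E[\psi;\cE(B),\tau\in\cdot\,]$ have densities of uniformly bounded variation. They are tight because $\E|\psi|\tau^2\le C$. The densities are thus relatively compact in $L^1(\mathbb R)$. Their Fourier transforms tend to zero, so they tend to zero in $L^1$. It follows that $\E(\psi\mid\tau)\to0$ in $L^1$, and then in $L^2$ by \eqref{hyper}.
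\end{proof}

\begin{lemma}\label{spectra}
For each $a$ there is a nonrandom traceless diagonal matrix $\bar D_a$, with decreasing entries and norm one, such that for $q\geq2$
\[
\E\|D_a-\bar D_a\|^q\le C_qn^{-q/2},\qquad\|\bar D_a\|_\op\le C\{n^{-1/2}+r(\Sigma_a)^{-1/2}\}.
\]
\end{lemma}

\begin{proof}
Drop the index, scale so that $\tr\Sigma^2=1$, and write $W=Z'\Sigma Z$ with $Z$ standard Gaussian. The squared gradients of the eigenvalues of $W$, as functions of $Z$, sum to $4\|\Sigma Z\|^2$ almost everywhere. Let $\lambda$ be the vector of ordered eigenvalues of $W^\circ$. The Gaussian Poincar\'e inequality for vector-valued maps, $\E|F-\E F|^q\le C_q\E\|\nabla F\|^q$ \citep{Pis86}, gives $\E|\lambda-\E\lambda|^q\le C_qn^{q/2}$. Since $\hat\gamma_{aa}$ is unbiased for $\tr\Sigma^2$, we have $\E|\lambda|^2=2d$, and so $|\E\lambda|\ge n/2$. The first bound follows with $\bar D={\rm diag}(\E\lambda)/|\E\lambda|$. Bernstein's inequality on a $1/4$-net of the unit sphere gives $\E\|W-(\tr\Sigma)I_n\|_\op\le C(\sqrt n+n\|\Sigma\|_\op)$, which implies the second.
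\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Fix $\cD$. For the upper bound we may assume $m\le n^{2/3}$. For $a<c$ let $Y_{ca}=Y_{ac}$ be the map of Lemma \ref{weights}(ii), with $(A,B)=(D_c,D_a)$ and constant $\zeta$, evaluated at $g_c'g_a$. It equals $T_{ac}$ except with probability $n^{-9}$. Replacing the $T$'s by the $Y$'s thus changes $\delta(\cD)$ by at most $m^2n^{-9}$.

Let $\cF_c$ be generated by the $Y_{ab}$ with $a,b\le c$. Apply Lemma \ref{row} to $(Y_{ca})_{a<c}$, and call the resulting density and product measure $\Lambda_c$ and $\nu_c$. Given $\cF_{c-1}$, this vector has density $L_c=\E(\Lambda_c\mid\cF_{c-1})$. The likelihood ratio of the whole array with respect to the product of its marginals is $L=\prod_cL_c$. By $\log t\le t-1$ and Jensen's inequality,
\[
\E\log L\le\sum_c\E\int(L_c-1)^2d\nu_c\le\sum_c\E\int(\Lambda_c-1)^2d\nu_c\le Cm^3/n^2 .
\]
Pinsker's inequality gives the upper bound.

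For the lower bound we use $\Delta$, which is the analogue of the signed triangle count of \citet{BDER16}. By \eqref{schur},
\[
\E(T_{ac}T_{cb}\mid g_a,g_b)=T_{ab}/\sqrt d,\qquad\text{so that}\qquad\E\Delta=\binom m3\Big/\sqrt d .
\]
Two terms of $\Delta$ with at most one common index are independent, by the invariance of Haar measure. Two distinct terms sharing the pair $(a,b)$ have a product of mean $\E T_{ab}^4/d\le C/d$. Each term has bounded variance by \eqref{hyper}. Hence $\Var\,\Delta\le C(m^3+m^4/d)$. Under the product law, $\Delta$ has mean zero and variance $\binom m3$. Chebyshev's inequality, applied to the event $\{\Delta>\frac12\binom m3/\sqrt d\}$, completes the proof. \qed

\subsection{Proof of Theorem \ref{th2}}

\emph{The size of $\sigma^2$.} Lemma \ref{weights}(i) with $k=2$ gives
\begin{equation}\label{M4}
\E\|M_{ab}\|^4\le C/d^2 .
\end{equation}
So $u_{abc}=d\tr(M_{ab}M_{bc}M_{ca})$ satisfies $\E_0u_{abc}^4\le C/d^2$, which gives the upper bound on $\sigma^2$. Let $\mathbf d_a$ be the diagonal of $D_a$. By \eqref{schur}, $\E(T_{ab}M_{ab})=\mathbf d_a\mathbf d_b'/\sqrt d$. Hence $\E_0(u_{abc}T_{ab}T_{bc}T_{ca})=1/\sqrt d$, and the Cauchy--Schwarz inequality gives the lower bound.

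For (b), put $M^0_{ab}=T_{ab}\mathbf d_a\mathbf d_b'/\sqrt d$. If $p_a=p_b=1$ then $M_{ab}=M^0_{ab}$, because $M_{ab}$ has zero row and column sums and is invariant under separate permutations of its last $n-1$ rows and columns. For any other pair, apply Lemma \ref{large}(ii), after transposing $x$ if necessary, to $\psi=d\tr(UV)$ with $V$ a fixed matrix. This gives
\[
\|d\tr\{(M_{ab}-M_{ab}^0)V\}\|_2=o(\sqrt d\,\|V\|).
\]
Under $\E_0$ the three factors of $u_{abc}$ are independent, so we may replace them in turn. We obtain $\sqrt d\,u_{abc}=T_{ab}T_{bc}T_{ca}+o(1)$ in $L^2$, uniformly over triples. Thus $\sigma^2\sim\binom m3/d$.

\emph{Expansion of the likelihood ratio.} It remains to prove the formula for $\delta(\cD)$. By Theorem \ref{th1} and passage to subsequences, we may assume that $m^3/n^2$ and $\sigma$ have finite positive limits. Call the second limit $\sigma_\infty$. We keep the notation of the previous proof, and now let $M_{ab}$ stand for $\E\{U(g_a'g_b)\mid Y_{ab}\}$. Since $\|U\|^2\le n$, this changes $M_{ab}$ by $O(n^{-4})$ in $L^2$, and hence changes $\sigma^2$ by $o(1)$. The bound \eqref{M4} still holds. Write
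\[
L_c=1+S_c+R_c,\qquad S_c=\sum_{a<b<c}u_{abc},
\]
where the sum is over $a$ and $b$. We claim that
\begin{equation}\label{R}
\sum_c\E\int R_c^2\,d\nu_c\to0 .
\end{equation}
By Lemma \ref{row}, $R_c$ is the sum of $\E(\Lambda_c^*\mid\cF_{c-1})$ and the $\nu_c$-orthogonal terms
\[
\E(\psi\mid\cF_{c-1})-\E(\psi\mid Y_{ab}),\qquad\psi=d\tr\{M_{ca}(y_a)\,U(g_a'g_b)\,M_{bc}(y_b)\},\quad a<b<c.
\]
The first part contributes $O(m^4/n^3)=o(1)$ to \eqref{R}. Also $\int\|\psi\|_2^2\,d\nu_c\le C/d$. It is therefore enough to show that, uniformly over the linear combinations $\psi$ of the entries of $U(g_a'g_b)$ with $\|\psi\|_2=1$,
\begin{equation}\label{post}
\|\E(\psi\mid\cF_{c-1})-\E(\psi\mid Y_{ab})\|_2\to0 .
\end{equation}

Fix $\eta>0$. By \eqref{hyper} we can round $\psi$ to an even function $\zeta$ with at most $J=J(\eta)$ values, such that $|\zeta|\le J$ and $\|\psi-\zeta\|_2\le\eta$. Let $Y^+$ be the refinement of $Y_{ba}$ given by Lemma \ref{weights}(ii) with this $\zeta$. Let $Y^-$ collect the other variables that generate $\cF_{c-1}$. Apply Lemma \ref{row} with $g=g_b$, conditionally on the other $g_e$ with $e<c$, using $Y^+$ on the pair $(b,a)$. The variables not involving $b$ are fixed by this conditioning. So the law of $(Y^+,Y^-)$ is within $C_Jm/n$, in total variation, of a law under which $Y^+$ has its true marginal and is independent of $Y^-$.

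Both $Y_{ab}$ and $\tilde\zeta=\zeta1_\cA$ are functions of $Y^+$. For every $F$ with $|F|\le1$ we conclude that
\[
\big|\E[\{\tilde\zeta-\E(\tilde\zeta\mid Y_{ab})\}\,F(Y_{ab},Y^-)]\big|\le C_Jm/n\to0 .
\]
Thus $\E(\tilde\zeta\mid\cF_{c-1})-\E(\tilde\zeta\mid Y_{ab})$ tends to zero in $L^1$ and, being bounded, in $L^2$. The left side of \eqref{post} is then at most $2\eta+o(1)$. This proves \eqref{post} and \eqref{R}.

\emph{The limit law.} Under $\E\int\cdot\,d\nu_c$, the term $u_{abc}$ is centered in each of the independent variables $y_a$ and $y_b$. Burkholder's inequality, used first in $b$ and then in $a$, gives $\|S_c\|_4^2\le C\sum_{a<b}\|u_{abc}\|_4^2\le Cm^2/d$. Hence
\begin{equation}\label{S3}
\sum_c\E\int|S_c|^3d\nu_c\le Cm^4/n^3\to0 .
\end{equation}
By orthogonality, $\sum_c\int S_c^2d\nu_c=\sum_{a<b}v_{ab}(Y_{ab})$, where $v_{ab}=\sum_{c>b}\int u_{abc}^2d\nu_c$ has $L^2$ norm at most $Cm/d$. The $Y_{ab}$ are pairwise independent, so this sum has variance $O(m^4/d^2)$. Its mean tends to $\sigma_\infty^2$. Put $\chi_c=\int(L_c-1)^2d\nu_c$. By \eqref{R} and \eqref{S3}, $\sum_c\chi_c\to\sigma_\infty^2$ and $\max_c\chi_c\to0$ in probability.

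For real $t$ and $y\ge-1$,
\[
\big|(1+y)^{1+{\rm i}t}-1-(1+{\rm i}t)y-\tfrac12({\rm i}t-t^2)y^2\big|\le C_t\min(y^2,|y|^3).
\]
At $y=S_c+R_c$ the minimum is at most $8(|S_c|^3+R_c^2)$. Therefore
\[
\prod_c\E(e^{{\rm i}t\log L_c}\mid\cF_{c-1})=\prod_c\int L_c^{1+{\rm i}t}d\nu_c\xrightarrow{p}\exp\{({\rm i}t-t^2)\sigma_\infty^2/2\}.
\]
If the product of the conditional characteristic functions of an adapted array converges in probability to a nonzero constant, then the characteristic function of the sum has the same limit \citep{Jak86}. Hence $\log L\xrightarrow{d}N(\sigma_\infty^2/2,\sigma_\infty^2)$ under the true law. The total variation distance equals $\E(1-1/L)_+$, which tends to $2\Phi(\sigma_\infty/2)-1$. \qed

\subsection{Proof of Theorem \ref{th3}}

(a) The conditional mean of $\Delta$ does not depend on $\cD$, and each $T_{ab}$ has conditional mean zero and variance one. So the proof of the lower bound in \eqref{main} also applies unconditionally.

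For the upper bound assume $m\le n^{2/3}$. For $e=\{a,b\}\in\cP$ put $f_e=f_{D_a,D_b}$, $\bar f_e=\E f_e$ and $h_e=\rho(f_e,\bar f_e)$. By Theorem \ref{th1} it is enough to compare the mixture density $\E\prod_ef_e$ with $\prod_e\bar f_e$. If $r_0$ is large, Lemma \ref{spectra} shows that one of $\bar D_a,\bar D_b$ has operator norm at most $\epsilon_0$. Since $f_{A,B}=f_{B,A}$, Lemmas \ref{large}(i) and \ref{spectra} bound the $L^{12}$ norm of $\rho(f_e,f_{\bar D_a,\bar D_b})$ by $Cn^{-1/2}$. Convexity gives the same bound for $\rho(\bar f_e,f_{\bar D_a,\bar D_b})$. Thus
\[
\|h_e\|_{12}\le Cn^{-1/2}.
\]

Define $\tilde f_e=\min(f_e,2\bar f_e)\,1\{h_e^2\le1/m\}$ and $\eta_e=1-\int\tilde f_e$. As $(f-2\bar f)_+\le C|f^{1/4}-\bar f^{1/4}|^4$,
\[
\E\eta_e\le C\,\E h_e^4+m^6\,\E h_e^{12}\le Cn^{-2}.
\]
When $h_e^2\le1/m$ we have $|\tilde f_e-\bar f_e|\le C\bar f_e^{3/4}|f_e^{1/4}-\bar f_e^{1/4}|$, and hence $\int(\tilde f_e-\bar f_e)^2/\bar f_e\le Ch_e^2$.

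Let a dagger refer to an independent copy of $\cD$, and put
\[
\kappa_e=\int\frac{\tilde f_e\tilde f_e^\dagger}{\bar f_e}-1=\int\frac{(\tilde f_e-\bar f_e)(\tilde f_e^\dagger-\bar f_e)}{\bar f_e}-\eta_e-\eta_e^\dagger .
\]
If either indicator vanishes then $\kappa_e=-1$. In all cases, $\kappa_e\le C/m$ and $|\kappa_e|\le Ch_eh_e^\dagger+\eta_e+\eta_e^\dagger$, so $\E\kappa_e^2\le Cn^{-2}$. Also $\E\kappa_e\le0$, because $\E\tilde f_e\le\bar f_e$. It follows that $\E\exp(m\kappa_e)\le1+Cm^2/n^2$.

Let $\tilde L=\E\prod_e\tilde f_e/\bar f_e$, and let $\bar\nu$ be the law with density $\prod_e\bar f_e$. The set $\cP$ is a disjoint union of $m$ matchings, and within a matching the $\kappa_e$ are independent. By H\"older's inequality,
\[
\int\tilde L^2d\bar\nu=\E\prod_e(1+\kappa_e)\le\prod_e\{\E\exp(m\kappa_e)\}^{1/m}\le\exp(Cm^3/n^2).
\]
Moreover $\int\tilde L\,d\bar\nu\ge1-\sum_e\E\eta_e\ge1-Cm^2/n^2$. Therefore $\int(\tilde L-1)^2d\bar\nu\le Cm^3/n^2$. The likelihood ratio of the mixture is at least $\tilde L$. Its distance from $\bar\nu$ is thus at most $\int(1-\tilde L)_+d\bar\nu\le Cm^{3/2}/n$.

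(b) The dependence here comes from the lower endpoint of the law of $T_{ab}$, which moves with $S_{aa}$. Constants in this part may depend on $\Sigma$. Discarding vectors can only reduce the distance. So we keep $s$ vectors of each kind, with $s\le n^{p/5}$ and $s^3/n^{p/2}\to\infty$.

Let $\X_a$ have dimension $p$, and let $l_1,\ldots,l_p$ be the eigenvalues of $S=S_{aa}$. For a scalar $\X_b$, formula \eqref{rep} becomes
\[
T_{ab}=\beta_a\Big(n\sum_{i=1}^pl_iv_i^2-\tr S\Big),\qquad\beta_a^2=\frac{n+2}{2n\{\tr(S^2)-\tr^2(S)/n\}},
\]
where $v$ is a uniform unit vector independent of $S$. Put $e_a=\beta_a\tr S$ and $e_\infty=\tr\Sigma/\sqrt{2\tr(\Sigma^2)}$. The gradient of $\tr S/\|S\|$ at $\Sigma$ is nonzero, because $\Sigma$ is not a multiple of $I_p$. So $\sqrt n(e_a-e_\infty)$ has a nondegenerate centered normal limit.

Let $q_a=P(T_{ab}<-e_\infty\mid S)$ and $\bar q=\E q_a$. We have $q_a>0$ exactly when $e_a>e_\infty$, and hence $P(q_a>0)\to1/2$. The event $\Omega=\{\|S-\Sigma\|\le n^{-9/20}\}$ has probability $1-o(1/n)$. Since $P(n\sum_{i\le p}v_i^2\le y)\asymp y^{p/2}$ for $0<y\le1$, we have on $\Omega$
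\[
q_a\asymp(e_a-e_\infty)_+^{p/2}\le Cn^{-9p/40}=o(1/s).
\]
In particular $\bar q\ge cn^{-p/4}$ and $\E(q_a;\Omega)\sim\bar q$.

Count the indices $a$ for which $T_{ab}<-e_\infty$ holds for at least two scalars $\X_b$. Under the product of the marginals this count is binomial, with mean at most $\mu:=s\binom s2\bar q^{\,2}$, and $\mu\to\infty$. For a scalar, $D_b$ is nonrandom. By Theorem \ref{th1}, the true law of the count is therefore within $o(1)$ of a binomial law whose mean is at least
\[
(1-o(1))\,s\binom s2\E(q_a^2;\Omega)\ge(1-o(1))\,s\binom s2\frac{\{\E(q_a;\Omega)\}^2}{P(q_a>0)}=(2-o(1))\mu .
\]
By Chebyshev's inequality, the count exceeds $3\mu/2$ with probability tending to one under the true law, and with probability tending to zero under the product law. \qed

\end{document}
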